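\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hypertexnames=false,hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem*{introremark}{Remark}
\newtheorem*{introdefinition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
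\newcommand{\J}{\mathcal J}
\newcommand{\1}{\mathbf 1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Rea}{\operatorname{Re}}

\title{\textbf{Word-rank criteria for boundary null controllability of\\
backward stochastic parabolic systems\\ with constant coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider backward stochastic parabolic systems with constant diffusion
and coupling matrices and with Dirichlet controls. Suppose that one noise
matrix is nonderogatory, or that the words in the couplings generate a space
of vector polynomials of finite codimension. Then null controllability is
equivalent to a word-rank condition on finitely many modes. This holds for
every coercive diffusion matrix, on every smooth bounded domain, from every
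nonempty open part of the boundary and in every time. The criterion also
holds for arbitrary couplings if the diffusion is scalar and the controlled
boundary observes the wave equation. Without these assumptions, null
controllability at cost \(e^{C/T}\) is equivalent to the same property of an
explicit deterministic system, in which the noise is replaced by additional
boundary controls. On an interval we characterize this property for all
constant matrices.
\end{abstract}

\textbf{Keywords.} Backward stochastic parabolic system; boundary control;
Kalman condition; Wiener chaos; polynomial module; Capelli polynomial.

\textbf{MSC 2020.} 93B05, 93B07, 60H15, 35K40, 16R20.

\section*{Introduction}

Interior null controllability of a deterministic parabolic system with
constant coefficients is decided by a Kalman condition at each eigenvalue of
the Laplacian~\cite{ABDG,LissyZuazua}; see~\cite{ALL} for time-dependent
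matrices. Fadili~\cite{Fadili} recently found the counterpart for backward
stochastic systems with scalar diffusion. There the powers of one matrix are
replaced by all words in the drift and noise matrices. For
finite-dimensional equations this word condition goes back to
Peng~\cite{Peng}; see also~\cite{LuZhang,Sun,LuWang}.

Boundary control with fewer controls than equations is much less well
understood, even without noise. On an interval, different modes can
resonate, and the Kalman condition has to be imposed on several modes at
once~\cite{FGT,ABGT11}. Unequal diffusion coefficients bring in Diophantine
conditions and positive or infinite minimal times~\cite{LucaTeresa,ABGT14}.
In higher dimensions, the null controllability results known to us rely on
special geometry, such as a product structure~\cite{BBGO}, or on a geometric
condition inherited from the wave equation~\cite{ABL,AB}. Approximate
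controllability is studied in~\cite{Olive}. We know of no boundary criterion
for stochastic systems.

We show that for almost every noise matrix the stochastic problem has a
complete answer, with no geometric or arithmetic restriction. For instance,
let one equation carry a boundary control and an arbitrarily weak
multiplicative noise. The system is then null controllable from any open
piece of the boundary exactly when the noiseless system satisfies the
\emph{interior} Kalman condition (Example~\ref{ex:rankone}). For the
remaining noise matrices we identify the deterministic problem that is left.
We solve it, at cost \(e^{C/T}\), on an interval and, for scalar diffusion,
under the geometric condition.

The proof in~\cite{Fadili} uses a factorization of the dual flow and the
spectral inequality. The first fails for nonscalar diffusion. The second
fails on the boundary: on an interval, a combination of two eigenfunctions
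can have zero derivative at an endpoint. We start instead from the family
of modal systems suggested at the end of~\cite{Fadili}, but we treat the
eigenvalue as an indeterminate. The words then span a real vector space
\(\K\) of vector polynomials. Our central estimate shows that null
controllability at cost \(e^{C/T}\) depends on the matrices only through
\(\K\). The space \(\K\) is usually not closed under multiplication by the
indeterminate. An identity from the theory of polynomial identity rings
shows that a nonderogatory noise matrix restores this closure up to finite
codimension, as soon as one mode is controllable.

Several ingredients are classical. The telescoping argument is that
of~\cite{Miller,PhungWang,AEWZ}. The passage from waves to heat goes back to
Russell~\cite{Russell}; see also~\cite{EZ}. Entire functions vanishing on the
spectrum come from the moment method~\cite{FR}, and reduced polynomial bases
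from linear systems theory~\cite{Forney}. The trace identity for Capelli
polynomials is Razmyslov's; see~\cite{Rowen}.

\subsection*{Setting and statement of the main results}

Let \(\D\subset\R^N\) be a bounded connected open set with smooth boundary
and outer normal \(\nu\). Let \(\Gamma\subset\partial\D\) be nonempty and
relatively open. Write \(0<\lambda_1\le\lambda_2\le\cdots\) for the
eigenvalues of the Dirichlet Laplacian \(P=-\Delta\), and \((\phi_k)\) for
an orthonormal basis of real eigenfunctions. Let \(\F=(\mathcal F_t)\) be
the augmented filtration of independent Brownian motions \(W_1,\dots,W_r\).
The symbol \(L^2_\F\) denotes square integrable progressively measurable
processes. The controlled system is
\begin{equation}
\begin{cases}
dy=\Bigl[-D\Delta y+A_0y+\sum_{j=1}^rA_jY_j\Bigr]dt+\sum_{j=1}^rY_j\,dW_j
 &\text{in }(0,T)\times\D,\\
Dy=\1_\Gamma Bv&\text{on }(0,T)\times\partial\D,\\
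y(T)=y_T&\text{in }\D.
\end{cases}
\tag{I.1}\label{sys}
\end{equation}
Here \(D,A_0,\dots,A_r\in\R^{n\times n}\) and \(0\ne B\in\R^{n\times m}\) are
constant, and \(D\xi\cdot\xi\ge\alpha|\xi|^2\) for some \(\alpha>0\). The
matrix \(D\) need not be symmetric or diagonalizable. Its presence in the
boundary condition only normalizes \(B\).

\begin{introdefinition}
We call \eqref{sys} \emph{null controllable at time \(T\), with cost
\(C_T\)}, if each \(y_T\in L^2_{\mathcal F_T}(\Omega;H^{-1}(\D)^n)\) admits
a control \(v\in L^2_\F(0,T;L^2(\Gamma)^m)\) with \(y(0)=0\) and
\(\|v\|^2\le C_T\E\|y_T\|_{H^{-1}}^2\). We call it \emph{fast null
controllable} if this holds for all \(T>0\), with \(C_T\le Ce^{C/T}\) for
\(T\le1\).
\end{introdefinition}

\begin{introremark}
\textbf{Scalar input.} For every \(\Gamma\) as above, the heat equation
satisfies~\cite{FI,LR}
\begin{equation}
\|e^{-TP}f\|_{H^1_0}^2\le Ce^{C/T}\int_0^T
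\|\partial_\nu e^{-tP}f\|_{L^2(\Gamma)}^2\,dt,
\qquad f\in H^1_0(\D),\quad 0<T\le1.
\tag{I.2}\label{heat}
\end{equation}
We say that \(\Gamma\) \emph{observes waves} if there are \(T_0,C>0\) such
that all finite-energy solutions of \(u_{tt}+Pu=0\) satisfy
\begin{equation}
\|u(0)\|_{H^1_0}^2+\|u_t(0)\|_{L^2}^2
\le C\int_0^{T_0}\|\partial_\nu u\|_{L^2(\Gamma)}^2\,dt.
\tag{I.3}\label{wave}
\end{equation}
This is true if \(N=1\), if \(\Gamma=\partial\D\)~\cite{Lions}, and under the
geometric control condition of~\cite{BLR}.
\end{introremark}

Put \(L=L(\lambda)=A_0+\lambda D\). A \emph{word} is a finite product
\(w=w(\lambda)\) of the letters \(L,A_1,\dots,A_r\). Its length is \(|w|\),
and the empty word is \(I_n\). The \emph{word space} is
\begin{equation}
\K=\operatorname{span}_{\R}\{w(\lambda)B\eta:\ w\text{ a word},\
\eta\in\R^m\}\subset\R^n[\lambda].
\tag{I.4}
\end{equation}
Only real coefficients are allowed in this span. We write \(\K(\lambda_0)\)
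for the space of values at \(\lambda_0\). The \emph{word-rank condition on
\(K\) modes} is the following statement about \(\xi_1,\dots,\xi_K\in\R^n\):
\begin{equation}
\sum_{k=1}^K\bigl(\ell(\lambda_k)\cdot\xi_k\bigr)\partial_\nu\phi_k=0
\ \text{ on }\Gamma\text{ for all }\ell\in\K
\quad\Longrightarrow\quad\xi_1=\dots=\xi_K=0.
\tag{R$_K$}
\end{equation}
It is void for \(K=0\). Let \(\mathsf G\) be the Gram matrix of
\((\partial_\nu\phi_k)_{k\le K}\) in \(L^2(\Gamma)\). Then \((\mathrm R_K)\)
says that the words in \(\operatorname{diag}(L(\lambda_k))_{k\le K}\) and
\(I_K\otimes A_j\), applied to the columns of \(\mathsf G\otimes B\), span
\(\R^{nK}\). As in~\cite{Fadili}, words of length less than \(nK\) suffice.
Recall that a matrix is \emph{nonderogatory} if all its complex eigenspaces
are lines.

\begin{maintheorem}
Assume one of the following.
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
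\item \(\K\) has finite codimension in \(\R^n[\lambda]\).
\item The algebra generated by \(A_1,\dots,A_r\) contains a nonderogatory
matrix.
\item For some \(\lambda_0\in\CC\), the matrices
\(L(\lambda_0),A_1,\dots,A_r\) have no common invariant subspace other than
\(0\) and \(\CC^n\).
\item \(D=dI_n\), and \(\Gamma\) observes waves.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=3em]
\item system \eqref{sys} is null controllable at some time \(T>0\);
\item system \eqref{sys} is fast null controllable;
\item \((\mathrm R_K)\) holds for every \(K\).
\end{enumerate}
Moreover, one value of \(K\) suffices in \textup{(c)}. Under \textup{(H1)}
there is a polynomial \(p\ne0\) with \(p\,\R^n[\lambda]\subset\K\), and one
may take any \(K\ge0\) such that \(p(\lambda_k)\ne0\) for all \(k>K\).
Hypothesis \textup{(H3)} implies \textup{(H1)}, and so does \textup{(H2)}
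together with \((\mathrm R_1)\). Under \textup{(H4)}, \(K\) depends only on
\(\D,\Gamma,n,d\) and \(\|A_0\|\).
\end{maintheorem}

Hypotheses (H1)--(H3) impose nothing on \(\D\) or \(\Gamma\). Hypothesis
(H2) also imposes nothing on \(D,A_0,B\), and it holds for all \(A_1\)
outside a proper algebraic set. For two equations it only asks that some
noise matrix is not a multiple of the identity.

To describe the general case, consider the linear map
\[
\Psi:\R^n[s]\to\R^n[\lambda],\qquad
\Psi\Bigl(\sum_is^i\xi_i\Bigr)=\sum_iL(\lambda)^i\xi_i .
\]
By Lemma~\ref{lem:module} below, \(\Psi\) is bijective, and \(\Psi^{-1}\K\)
is a free \(\R[s]\)-module with a basis \(q_1,\dots,q_{m_*}\) whose leading
coefficients are linearly independent. In particular
\(\rank B\le m_*\le n\). Let \(\widetilde B(s)\) be the matrix with these
columns, and let \(\kappa\) be its degree. We associate with \eqref{sys} the
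deterministic system
\begin{equation}
\partial_ty=-D\Delta y+A_0y,\qquad
Dy|_{\partial\D}=\1_\Gamma\widetilde B(\partial_t)u,\qquad y(T)=y_T,
\tag{I.5}\label{det}
\end{equation}
where \(y_T\in H^{-1}(\D)^n\). The control \(u\) belongs to
\(H_0^\kappa(0,T;L^2(\Gamma)^{m_*})\), and its cost is measured by
\(\sum_{i\le\kappa}\|\partial_t^iu\|_{L^2}^2\).

\begin{theoremA}
For all \(D,A_j,B,\D,\Gamma\) as in \eqref{sys}, system \eqref{sys} is fast
null controllable if and only if \eqref{det} is. Hypothesis \textup{(H1)}
holds if and only if \(m_*=n\).
\end{theoremA}

For scalar diffusion, \(\widetilde B\) is a constant matrix built from
commutators (Proposition~\ref{prop:scalar}).

\begin{theoremB}
Let \(\D=(0,\pi)\) and \(\Gamma=\{0\}\). System \eqref{sys} is fast null
controllable if and only if there are \(q\in\mathbb N\) and \(C>0\) such that
\begin{equation}
\sum_{k\in I}|\eta_k|\le e^{C\max I}\max_{|w|\le q}
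\Bigl|\sum_{k\in I}B^*w(k^2)^*\eta_k\Bigr|
\tag{I.6}\label{dioph}
\end{equation}
for every nonempty set \(I\) of at most \(n^2\) positive integers and all
\(\eta_k\in\R^n\). If the entries of \(D,A_0,\dots,A_r,B\) are algebraic
numbers, then \textup{(a)}, \textup{(b)} and \textup{(c)} are equivalent.
\end{theoremB}

Section~1 reduces fast null controllability to an inequality that involves
only \(\K\). It proves Theorem~A and the algebraic implications in the Main
Theorem. Section~2 completes the proofs of the Main Theorem and Theorem~B.
Section~3 makes the criterion explicit in several cases.

\section{Well-posedness and tools}

Let \(\HH_\sigma\) be the space with squared norm
\(\sum_k\lambda_k^\sigma|\langle f,\phi_k\rangle|^2\), so that
\(\HH_1=H_0^1(\D)\) and \(\HH_{-1}=H^{-1}(\D)\). For functions on \(\D\),
\(\|\cdot\|\) is the \(\HH_1\) norm. The norm of \(L^2(\Gamma)\) is
\(\|\cdot\|_\Gamma\). The operator \(Of=\partial_\nu f|_\Gamma\) is bounded
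from \(\HH_2\) to \(L^2(\Gamma)\). Let \(\mathcal E\) be the space of finite
sums \(f=\sum_k\xi_k\phi_k\) with \(\xi_k\in\R^n\), and set
\[
\PP f=\sum_kL(\lambda_k)^*\xi_k\,\phi_k,\qquad
M=1+\|D\|+\sum_{j=0}^r\|A_j\|.
\]
Note that \(\alpha\le M\). Constants \(c,C\) never depend on \(f\) or on the
small parameters \(\rho,T\).

\subsection{Well-posedness and duality}

By Green's formula, the weak form of \eqref{sys} is
\[
dy=\Bigl[DPy+A_0y+\sum_jA_jY_j+BO^*v\Bigr]dt+\sum_jY_j\,dW_j .
\]
The operator \(DP\) is coercive in the triple
\(\HH_0^n\subset\HH_{-1}^n\subset\HH_{-2}^n\), and
\(BO^*v\in L^2_\F(0,T;\HH_{-2}^n)\). The variational theory of backward
equations (see~\cite{LuZhang}) therefore gives a unique solution. It has
continuous paths in \(\HH_{-1}^n\) and depends boundedly on \((y_T,v)\). The
same applies to \eqref{det}.

For \(f\in\mathcal E\), let \(z\) solve the finite-dimensional equation
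\begin{equation}\label{dual}
dz=-\PP z\,dt-\sum_{j=1}^rA_j^*z\,dW_j,\qquad z(0)=f,
\end{equation}
and put \(\J_T(f)^2=\E\int_0^T\|B^*Oz\|_\Gamma^2\,dt\). By It\^o's formula,
the mean square of the \(k\)-th coefficient of \(z(t)\) is at most
\(e^{Ct-2\alpha\lambda_kt}|\xi_k|^2\). Also \(\E z(t)=e^{-t\PP}f\). Hence,
on bounded time intervals,
\begin{equation}\label{energy}
c\|e^{-MtP}f\|\le\|e^{-t\PP}f\|\le(\E\|z(t)\|^2)^{1/2}
\le C\|e^{-\alpha tP}f\|,\qquad \J_t(f)\le C\|f\|.
\end{equation}
For \(\ell\in\R^n[\lambda]\) define
\(O_\ell f=\sum_k(\ell(\lambda_k)\cdot\xi_k)\,O\phi_k\). Then
\begin{equation}\label{rules}
O_{L\ell}=O_\ell\PP,\qquad O_{A_j\ell}=O_\ell A_j^*,\qquad
O_{\lambda\ell}=O_\ell P.
\end{equation}
These operators are extended complex-linearly when needed. With
\(g_a=\Psi q_a\), let \(\widetilde\J_T(f)\) be the norm of
\(t\mapsto(O_{g_a}e^{-t\PP}f)_{a\le m_*}\) in the dual of
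\(H_0^\kappa(0,T;L^2(\Gamma)^{m_*})\).

\begin{proposition}\label{prop:duality}
System \eqref{sys} is null controllable at time \(T\) with cost \(C_T\) if
and only if
\begin{equation}\label{obs}
\E\|z(T)\|^2\le C_T\,\J_T(f)^2,\qquad f\in\mathcal E.
\end{equation}
For \eqref{det}, the corresponding condition is
\(\|e^{-T\PP}f\|^2\le C_T\widetilde\J_T(f)^2\).
\end{proposition}

\begin{proof}
It\^o's formula on each mode gives
\[
\E\langle y_T,z(T)\rangle-\langle y(0),f\rangle
=\E\int_0^T\langle v,B^*Oz\rangle_\Gamma\,dt.
\]
For \eqref{det} take \(z=e^{-t\PP}f\). Integration by parts in time and
\eqref{rules} turn the right-hand side into
\(\sum_a\int_0^T\langle u_a,O_{g_a}z\rangle_\Gamma\,dt\). Both claims follow
from Douglas' range inclusion lemma and the density of \(\mathcal E\) in
\(\HH_1^n\). That lemma also shows that the cost is finite as soon as every
datum admits a null control.
\end{proof}

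\subsection{The word space as a module}

For a scalar or vector polynomial, \(|\cdot|\) denotes the sum of the
Euclidean norms of its coefficients.

\begin{lemma}\label{lem:module}
The map \(\Psi\) is bijective, and \(\Psi^{-1}\K\) has an \(\R[s]\)-basis
\(q_1,\dots,q_{m_*}\) with independent leading coefficients. For any such
basis there is \(C_1\ge1\) such that every \(\ell\in\K\) of degree at most
\(k\) can be written as
\begin{equation}\label{division}
\ell=\sum_ap_a(L)g_a,\qquad\deg p_a\le k,\qquad
\sum_a|p_a|\le C_1^{k+1}|\ell|.
\end{equation}
Hypothesis \textup{(H1)} is equivalent to \(m_*=n\). It implies
\(p\,\R^n[\lambda]\subset\K\) for some polynomial \(p\ne0\).
\end{lemma}

\begin{proof}
Since \(D\) is invertible, \(\Psi\) preserves degrees and is bijective. The
identity \(\lambda\xi=LD^{-1}\xi-A_0D^{-1}\xi\) gives
\[
\Psi(sq)=L\Psi(q),\qquad
\Psi\bigl((s-A_0)D^{-1}q\bigr)=\lambda\Psi(q).
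\]
By the first relation, \(\Psi^{-1}\K\) is a submodule of \(\R^n[s]\), hence
free. By the second, \(|\Psi^{-1}\ell|\le C^k|\ell|\) if \(\deg\ell\le k\).

Choose a basis whose sum of degrees is minimal. A relation between its
leading coefficients would allow us to lower one degree, so they are
independent. For any basis with this property,
\(\deg\sum_ap_aq_a=\max_a(\deg p_a+\deg q_a)\). If \(q\in\Psi^{-1}\K\) has
degree at most \(k\), we can therefore remove its term of degree \(k\) by
subtracting \(\sum_{\deg q_a\le k}c_as^{k-\deg q_a}q_a\), with
\(|c_a|\le C|q|\). This multiplies \(|q|\) by at most a constant independent
of \(k\). After \(k+1\) steps we obtain \eqref{division}.

For large \(k\), the elements of \(\Psi^{-1}\K\) of degree at most \(k\) form
a space of dimension \(\sum_a(k+1-\deg q_a)\). So the codimension is finite
exactly when \(m_*=n\). In that case put
\[
\chi(s)=\det\widetilde B(s),\qquad p(\lambda)=\det\chi(L(\lambda)).
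\]
Both are nonzero, the second because \(D\) is invertible. Cramer's rule
gives \(\chi\,\R^n[s]\subset\Psi^{-1}\K\), and then
\(p\,\R^n[\lambda]\subset\chi(L)\R^n[\lambda]\subset\K\).
\end{proof}

\begin{remark}[A finite test for (H1)]
The number \(m_*\) is the rank over \(\R(s)\) of the vectors
\(\Psi^{-1}(wB\eta)\) with \(|w|<n^2\). Indeed, let \(s\) act on
\(\R^{n\times n}[\lambda]\) by left multiplication by \(L\). This module has
rank \(n^2\), and right multiplication by a letter is \(\R[s]\)-linear. The
\(\R(s)\)-span of the words of length at most \(k\) thus stops growing by
\(k=n^2-1\). Now multiply on the right by \(B\).
\end{remark}

\subsection{Seminorms attached to the word space}

For \(0<\rho\le1\) and \(f\in\mathcal E\) define
\begin{equation}
\NN_\rho(f)=\sup_{k\ge0}\ \frac{\rho^k}{k!}\,
\sup\bigl\{\|O_\ell f\|_\Gamma:\ \ell\in\K,\ \deg\ell\le k,\ |\ell|\le1\bigr\}.
\end{equation}
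This quantity is finite and nondecreasing in \(\rho\). It involves the
matrices only through \(\K\).

\begin{lemma}\label{lem:semi}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix \(\ell\in\K\) and \(C_0>0\). Let \(\varphi(s)=e^{-ts}\) with
\(|t|\le\rho/(4M)\), or let \(\varphi\) be entire with
\(|\varphi(s)|\le C_0e^{C_0|s|^{1/2}}\). Then, uniformly in \(\varphi\),
\[
\|O_\ell\varphi(\PP)f\|_\Gamma\le Ce^{C/\rho}\NN_\rho(f).
\]
\item With \(t\) ranging over complex numbers,
\[
\NN_{\rho/C_1}(f)\le C_1\max_a\sup_{|t|\le\rho}\|O_{g_a}e^{-t\PP}f\|_\Gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let \(h=\deg\ell\). The polynomial \(L^k\ell\in\K\) has degree at most
\(k+h\) and norm at most \(M^k|\ell|\). Since \((k+h)!\le2^{k+h}k!\,h!\),
\[
\|O_\ell\PP^kf\|_\Gamma\le C\rho^{-h}\,k!\,(2M/\rho)^k\NN_\rho(f).
\]
Sum against the Taylor coefficients of \(\varphi\). In the first case we get
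a geometric series of ratio at most \(1/2\). In the second case, Cauchy's
estimate on \(|s|=k^2\) bounds the \(k\)-th coefficient by \(C^{k+1}/k!^2\),
and the sum is at most \(Ce^{C/\rho}\).

(ii) Let \(S\) be the maximum on the right. For \(j\le k\), Cauchy's
estimate gives \(\|O_{g_a}\PP^jf\|_\Gamma\le k!\rho^{-k}S\). Now use
\eqref{division} and \eqref{rules}.
\end{proof}

\subsection{Chaos expansion of the observation}

For a column \(b\) of \(B\) and \(J=(j_1,\dots,j_h)\in\{1,\dots,r\}^h\),
\(h\ge0\), consider the entire function
\[
\Phi_{b,J}(t_0,\dots,t_h)
=O_b\,e^{-t_0\PP}A_{j_1}^*e^{-t_1\PP}\cdots A_{j_h}^*e^{-t_h\PP}f.
\]
Iterating the mild form of \eqref{dual} and using It\^o's isometry, we get
\begin{equation}\label{chaos}
\J_T(f)^2=\sum_b\sum_{h\ge0}\sum_J
\int_{\substack{t_i>0\\ t_0+\dots+t_h<T}}
\|\Phi_{b,J}\|_\Gamma^2\,dt_0\cdots dt_h .
\end{equation}
The remainder tends to zero because \eqref{dual} is finite-dimensional.
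Every word has the form
\(w=L^{\beta_h}A_{j_h}\cdots A_{j_1}L^{\beta_0}\), and \eqref{rules} gives
\begin{equation}\label{deriv}
O_{wb}\,e^{-t\PP}f=(-1)^{|\beta|}\partial^\beta\Phi_{b,J}(0,\dots,0,t).
\end{equation}

We also need the following standard fact. If \(\Phi\) is a Hilbert-valued
holomorphic function on the unit polydisc of \(\CC^{h+1}\) and
\(\|\Phi\|\le1\), then
\begin{equation}\label{small}
\sup_{|t_i|\le1/2}\|\Phi\|\le C\|\Phi\|_{L^2((0,1/2)^{h+1})}^{\theta},
\end{equation}
where \(C\) and \(\theta\in(0,1)\) depend only on \(h\). Indeed, \(\Phi\) is
uniformly Lipschitz on the real cube, so its supremum there is at most
\(C\|\Phi\|_{L^2}^{2/(h+3)}\). One then applies the two-constants theorem in
the unit disc slit along \([0,1/2]\), in one variable after another.

\begin{lemma}\label{lem:compare}
There are \(c,\theta\in(0,1)\) and \(C>0\) such that, for \(0<\rho\le1\) and
\(f\in\mathcal E\),
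\begin{align}
\J_{\rho/(4M)}(f)&\le Ce^{C/\rho}\NN_\rho(f),\label{upper}\\
\NN_{c\rho}(e^{-\rho\PP}f)&\le
Ce^{C/\rho}\J_{2\rho}(f)^\theta\|f\|^{1-\theta}.\label{lower}
\end{align}
Both estimates also hold with \(\widetilde\J\) in place of \(\J\).
\end{lemma}

\begin{proof}
The polynomial \(wb\) in \eqref{deriv} has degree at most \(|\beta|\) and
norm at most \(M^{|\beta|+h}|b|\). Expand \(\Phi_{b,J}\) at the origin and
use the multinomial formula. For \(t_i\ge0\) with \(\sum t_i\le\rho/(4M)\),
\[
\|\Phi_{b,J}\|_\Gamma\le|b|M^h\NN_\rho(f)\sum_{k\ge0}
\Bigl(\frac{M\sum_it_i}{\rho}\Bigr)^k\le2|b|M^h\NN_\rho(f).
\]
In \eqref{chaos} there are \(r^h\) choices of \(J\), and the simplex has
volume at most \(1/(h+1)!\). This proves \eqref{upper}.

The \(g_a\) are linear combinations of finitely many polynomials \(wb\).
Choose \(\delta>0\) with \((h+1)\delta M\le\alpha/2\) for each of the
corresponding values of \(h\). Consider the polydisc of radius \(\delta\rho\)
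centred at \((0,\dots,0,\rho)\). There, the matrix acting on the \(k\)-th
mode in \(\Phi_{b,J}\) has norm at most
\[
C\,\|e^{-\rho L(\lambda_k)^*}\|\,e^{(h+1)\delta\rho\|L(\lambda_k)\|}
\le Ce^{-\alpha\rho\lambda_k/2}.
\]
Since \(O\) is bounded on \(\HH_2\), we get
\(\|\Phi_{b,J}\|_\Gamma\le C\rho^{-1/2}\|f\|\) on this polydisc. The cube
\((0,\delta\rho/2)^h\times(\rho,\rho+\delta\rho/2)\) lies in the simplex of
\eqref{chaos} for \(T=2\rho\). We rescale, apply \eqref{small}, and use
Cauchy's estimates in \eqref{deriv}:
\begin{equation}\label{wordbound}
\sup_{|t-\rho|\le\delta\rho/4}\|O_{wb}\,e^{-t\PP}f\|_\Gamma
\le C\rho^{-C}\J_{2\rho}(f)^\theta\|f\|^{1-\theta}.
\end{equation}
Because \(\J_{2\rho}(f)\le C\|f\|\), the exponent may be decreased, so one
\(\theta\) serves all these words. Thus \eqref{wordbound} holds for each
\(g_a\). Lemma~\ref{lem:semi}(ii), applied to \(e^{-\rho\PP}f\) with radius
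\(\delta\rho/4\), gives \eqref{lower}.

For \(\widetilde\J\), estimate \eqref{upper} follows from
Lemma~\ref{lem:semi}(i). The function \(F(t)=(O_{g_a}e^{-t\PP}f)_a\) is
bounded by \(C\rho^{-C}\|f\|\) for \(|t-\rho|<\delta\rho\). Take a cutoff
\(\zeta\ge0\) at scale \(\rho\), equal to \(1\) on
\((\rho,\rho+\delta\rho/2)\) and supported in \(|t-\rho|<3\delta\rho/4\).
Then
\[
\int\zeta\|F\|_\Gamma^2\,dt\le\widetilde\J_{2\rho}(f)\,\|\zeta F\|_{H^\kappa}
\le C\rho^{-C}\widetilde\J_{2\rho}(f)\|f\|.
\]
We conclude as before, using \eqref{small} with \(h=0\).
\end{proof}

\subsection{An intrinsic criterion and the proof of Theorem A}

\begin{proposition}\label{prop:intrinsic}
Each of the systems \eqref{sys} and \eqref{det} is fast null controllable if
and only if, for some \(C\),
\begin{equation}\label{intrinsic}
\|e^{-\rho P}f\|\le Ce^{C/\rho}\NN_\rho(f),\qquad
0<\rho\le1,\quad f\in\mathcal E.
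\end{equation}
\end{proposition}

\begin{proof}
Let \eqref{sys} be fast null controllable and take \(T=\rho/(4M)\). By
\eqref{energy}, \eqref{obs} and \eqref{upper},
\[
\|e^{-\rho P}f\|\le C(\E\|z(T)\|^2)^{1/2}\le Ce^{C/\rho}\J_T(f)
\le Ce^{C/\rho}\NN_\rho(f).
\]

Conversely, assume \eqref{intrinsic}. Let \(0<T\le1\) and
\(\rho=\alpha T/(2M)\le T/2\). Use \eqref{energy}, then \eqref{intrinsic} for
\(e^{-\rho\PP}f\), then \eqref{lower}:
\[
(\E\|z(T)\|^2)^{1/2}\le C\|e^{-2M\rho P}f\|
\le C\|e^{-c\rho P}e^{-\rho\PP}f\|
\le Ce^{C/T}\J_T(f)^\theta\|f\|^{1-\theta}.
\]
By Young's inequality there is \(\gamma>0\), independent of \(T\), such that
\[
\E\|z(T)\|^2\le e^{\gamma/T}\J_T(f)^2+e^{-1/T}\|f\|^2 .
\]
The coefficients are constant and \(z\) takes values in \(\mathcal E\).
Conditioning on \(\mathcal F_t\), we obtain for \(t\ge0\) and \(0<\tau\le1\)
\begin{equation}\label{step}
e^{-\gamma/\tau}\E\|z(t+\tau)\|^2-e^{-(\gamma+1)/\tau}\E\|z(t)\|^2
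\le\E\int_t^{t+\tau}\|B^*Oz\|_\Gamma^2 .
\end{equation}
Put \(t_i=T(\gamma/(\gamma+1))^i\) and \(\tau_i=t_i-t_{i+1}\). Then
\((\gamma+1)/\tau_i=\gamma/\tau_{i+1}\), so the sum of \eqref{step} over the
intervals \((t_{i+1},t_i)\) telescopes. This yields \eqref{obs} with
\(C_T=e^{\gamma(\gamma+1)/T}\). Times \(T>1\) follow from the energy
estimate.

The proof for \eqref{det} is the same, with \(z=e^{-t\PP}f\). The spaces
\(H_0^\kappa(t_{i+1},t_i)\) are mutually orthogonal in \(H_0^\kappa(0,T)\).
Hence the squared dual norms on these intervals add up to at most
\(\widetilde\J_T(f)^2\), which is what the last summation requires.
\end{proof}

Proposition~\ref{prop:intrinsic} and Lemma~\ref{lem:module} prove Theorem~A.

\subsection{Noise and finite codimension}

In this subsection all spans are complex, which does not change the
codimension of \(\K\). Let \(\A\subset\CC^{n\times n}[\lambda]\) be the span
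of the words. We only use that the eigenvalues of \(D\) have positive real
part. This property passes to invariant subspaces and quotients.

\begin{lemma}\label{lem:capelli}
Under \textup{(H3)}, there is a polynomial \(p\ne0\) with
\(p\,\CC^{n\times n}[\lambda]\subset\A\). In particular \textup{(H1)} holds.
\end{lemma}

\begin{proof}
Let \(h=n^2\) and consider the Capelli polynomial
\[
\mathsf c(X_1,\dots,X_h;Z_0,\dots,Z_h)=\sum_{\sigma\in S_h}
\operatorname{sgn}(\sigma)\,Z_0X_{\sigma(1)}Z_1\cdots X_{\sigma(h)}Z_h .
\]
It does not vanish identically on \(\CC^{n\times n}\). To see this, let
\(X_a=E_{i_aj_a}\) run through the matrix units, and take \(Z_0=E_{1i_1}\),
\(Z_a=E_{j_ai_{a+1}}\) for \(0<a<h\), and \(Z_h=E_{j_h1}\). Only the identity
permutation contributes, and the value is \(E_{11}\).

Let \(\mathcal I\) be the span of the values of \(\mathsf c\) on \(\A\). It is
a two-sided ideal of \(\A\). By Burnside's theorem, the values of \(\A\) at
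\(\lambda_0\) fill \(\CC^{n\times n}\). The values of \(\mathcal I\) at
\(\lambda_0\) form a nonzero ideal, so they also fill \(\CC^{n\times n}\).

The map \(\mathsf c\) is multilinear and alternating in \(h\) variables from
a space of dimension \(h\). Left multiplication by \(L(\lambda)\) has trace
\(n\tr L(\lambda)\) on that space. Therefore
\[
\sum_{a=1}^h\mathsf c(X_1,\dots,LX_a,\dots,X_h;Z)
=n(\tr A_0+\lambda\tr D)\,\mathsf c(X;Z).
\]
For arguments in \(\A\), the left side belongs to \(\mathcal I\). Since
\(\tr D\ne0\), it follows that \(\lambda\mathcal I\subset\mathcal I\). Choose
\(h\) elements of \(\mathcal I\) that are independent at \(\lambda_0\), and
let \(p\) be the determinant of their coordinates in the basis of matrix
units. Cramer's rule gives
\(p\,\CC^{n\times n}[\lambda]\subset\mathcal I\). As \(B\ne0\), we obtain
\(p\,\CC^n[\lambda]\subset\K\).
\end{proof}

\begin{proposition}\label{prop:cyclic}
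Assume \textup{(H2)}, and assume that \(\K(\lambda)=\CC^n\) for some
\(\lambda\). Then \textup{(H1)} holds.
\end{proposition}

\begin{proof}
We argue by induction on \(n\), the case \(n=0\) being empty. Let \(X\in\A\)
be the constant nonderogatory matrix given by (H2). It has finitely many
invariant subspaces. Call a subspace \emph{stable} if it is invariant under
\(D,A_0,\dots,A_r\). A subspace that is invariant under \(A_1,\dots,A_r\),
and under \(L(\lambda)\) for two values of \(\lambda\), is stable. We can
thus fix \(\lambda_0\) such that every common invariant subspace of
\(L(\lambda_0),A_1,\dots,A_r\) is stable.

Applying a polynomial in \(X\) to a nonzero column of \(B\), we find an
eigenvector \(e\) of \(X\) that belongs to \(\K\). Let \(U\) be the smallest
stable subspace containing \(e\), and let \(U'\) be a maximal proper stable
subspace of \(U\). Then \(e\notin U'\), and the matrices induced on \(U/U'\)
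satisfy (H3). By Lemma~\ref{lem:capelli}, there is \(p\ne0\) such that for
each \(k\) some \(Z_k\in\A\) satisfies
\[
Z_ke-\lambda^kp(\lambda)e\in U'[\lambda].
\]
Let \(\pi\) be the spectral projection of \(X\) for the eigenvalue of \(e\).
It is a polynomial in \(X\). If \(\pi U'\subset U'\) were nonzero, it would
contain an eigenvector for this eigenvalue, and hence \(e\). So
\(\pi U'=0\), and \(\lambda^kp\,e=\pi Z_ke\in\K\).

Consequently \(\K\) contains the \(\CC[\lambda]\)-module generated by
\(p\A e\). The values of \(\A e\) at \(\lambda_0\) form a stable subspace of
\(U\) containing \(e\), so they fill \(U\). This module therefore has full
rank, and finite codimension, in \(U[\lambda]\). The system induced on
\(\CC^n/U\) satisfies both hypotheses, and its word space is the image of
\(\K\). By induction this image has finite codimension. Hence so does
\(\K\).
\end{proof}

\section{Proofs of the Main Theorem and Theorem B}

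\subsection{Sufficiency of the word-rank condition}

Write \(f=f_{\le K}+f_{>K}\) for the splitting after the first \(K\) modes.

\begin{lemma}[Low modes]\label{lem:low}
Assume \((\mathrm R_K)\), and assume that
\begin{equation}\label{high}
\|e^{-\rho P}f_{>K}\|\le Ce^{C/\rho}\NN_\rho(f),\qquad0<\rho\le1,\quad
f\in\mathcal E.
\end{equation}
Then \eqref{sys} is fast null controllable.
\end{lemma}

\begin{proof}
Put \(t=\rho/(4M)\) and \(g=e^{-t\PP}f\). By \((\mathrm R_K)\) there is a
fixed finite set of \(\ell\in\K\) such that
\[
\|f_{\le K}\|\le C\|g_{\le K}\|\le C\max_\ell\|O_\ell g_{\le K}\|_\Gamma
\le C\max_\ell\bigl(\|O_\ell g\|_\Gamma+\|O_\ell g_{>K}\|_\Gamma\bigr).
\]
Lemma~\ref{lem:semi}(i) bounds the first term by
\(Ce^{C/\rho}\NN_\rho(f)\). For the second we use parabolic smoothing, and
then \eqref{high} with \(\alpha t/2\le\rho\) in place of \(\rho\):
\[
\|O_\ell g_{>K}\|_\Gamma\le C\rho^{-C}\|e^{-\alpha tP/2}f_{>K}\|
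\le Ce^{C/\rho}\NN_\rho(f).
\]
Together with \eqref{high}, this proves \eqref{intrinsic}.
\end{proof}

\begin{proposition}[Finite codimension]\label{prop:H1}
If \(p\,\R^n[\lambda]\subset\K\) and \(p(\lambda_k)\ne0\) for all \(k>K\),
then \eqref{high} holds.
\end{proposition}

\begin{proof}
Let \(f^i\) be the \(i\)-th component of \(f\). Since
\(\lambda^kp\,e_i\in\K\) has norm \(|p|\),
\[
\|OP^kp(P)f^i\|_\Gamma\le C\rho^{-\deg p}\,k!\,(2/\rho)^k\NN_\rho(f).
\]
Summing the exponential series gives
\(\|Oe^{-tP}p(P)f^i\|_\Gamma\le C\rho^{-\deg p}\NN_\rho(f)\) for
\(0\le t\le\rho/4\). By \eqref{heat},
\(\|e^{-\rho P/4}p(P)f\|\le Ce^{C/\rho}\NN_\rho(f)\). Finally,
\(\inf_{k>K}|p(\lambda_k)|>0\).
\end{proof}

\begin{proposition}[Scalar diffusion]\label{prop:H4}
Assume \textup{(H4)} and \((\mathrm R_1)\). Then \eqref{high} holds for some
\(K\ge1\) depending only on \(\D,\Gamma,n,d\) and \(\|A_0\|\).
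\end{proposition}

\begin{proof}
\emph{Step 1: an inhomogeneous wave estimate.} Let \(T_1\) be a multiple of
\(T_0\), and let \(u=\sum_ku_k(t)\phi_k\) be a finite sum with smooth real
coefficients. Then
\begin{equation}\label{inhom}
\int_0^{T_1}\|u\|^2dt\le C_2\int_0^{T_1}
\bigl(\|Ou\|_\Gamma^2+\|u_{tt}+Pu\|_{L^2(\D)}^2\bigr)dt,
\end{equation}
with \(C_2\) independent of \(T_1\). Indeed, on each interval of length
\(T_0\), split \(u\) into a free wave and a solution with zero Cauchy data.
The energy and the normal derivative of the latter are bounded by the
source, by hidden regularity~\cite{Lions}. Apply \eqref{wave} to the free
wave and add over the intervals.

\emph{Step 2: slowly modulated waves.} Fix \(\ell\in\K\) and
\(g=\sum_{k>K_1}\xi_k\phi_k\in\mathcal E\), where \(K_1\) is chosen below.
For large \(k\), the binomial series gives a real square root
\(\mu_kI_n+Z_k\) of \(L(\lambda_k)^*/d\), with \(\mu_k=\sqrt{\lambda_k}\) and
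\(\|Z_k\|\le\|A_0\|/(d\mu_k)\). Put
\[
\psi_k(t)=\ell(\lambda_k)\cdot e^{itZ_k}\xi_k,\qquad
u_k(t)=\Rea\bigl(e^{i\mu_kt}\psi_k(t)\bigr).
\]
Then \(Ou(t)=O_\ell\cos(t\sqrt{\PP/d})\,g\).

If \(T_1\|Z_k\|\le1\), the function \(\psi_k(T_1\,\cdot)\) solves a monic
differential equation of order \(n\) with constant coefficients, whose
characteristic roots lie in the closed unit disc. These equations, with unit
Cauchy data, form a compact family. So the \(C^2[0,1]\) norm of a solution is
at most \(C_n\) times its \(L^2(0,1)\) norm. Here and below, \(C_n\) depends
only on \(n\). With \(|\cdot|_2\) denoting the norm of \(L^2(0,T_1)\),
\[
T_1^{1/2}\sup_{[0,T_1]}|\psi_k|+T_1|\psi_k'|_2+T_1^2|\psi_k''|_2
\le C_n|\psi_k|_2 .
\]
If \(\mu_kT_1\) is large in terms of \(n\), one integration by parts gives
\[
|u_k|_2^2=\tfrac12|\psi_k|_2^2
+\tfrac12\Rea\int_0^{T_1}e^{2i\mu_kt}\psi_k^2\,dt\ge\tfrac14|\psi_k|_2^2 .
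\]
Hence
\[
|u_k''+\lambda_ku_k|_2\le2\mu_k|\psi_k'|_2+|\psi_k''|_2
\le\frac{C_n}{T_1}\,\mu_k|u_k|_2 .
\]
Fix \(T_1\) with \(C_2C_n^2/T_1^2\le1/2\). Then fix \(K_1\) so that the
conditions above hold for all \(k>K_1\). The source term in \eqref{inhom} is
absorbed by the left side. Since \(|\psi_k(0)|\le C|u_k|_2\), we obtain
\begin{equation}\label{packet}
\sum_{k>K_1}\lambda_k|\ell(\lambda_k)\cdot\xi_k|^2
\le C\sup_{0\le t\le T_1}\|O_\ell\cos(t\sqrt{\PP/d})\,g\|_\Gamma^2 .
\end{equation}

\emph{Step 3: conclusion.} Let
\(\chi(s)=\prod_{k\le K_1}\det(sI_n-L(\lambda_k))\). For \(f\in\mathcal E\),
the function \(g=\chi(\PP)f\) has no modes \(k\le K_1\). Apply
Lemma~\ref{lem:semi}(i) to \(\varphi(s)=\chi(s)\cos(t\sqrt{s/d})\). It bounds
the right side of \eqref{packet} by \(Ce^{C/\rho}\NN_\rho(f)^2\).

By \((\mathrm R_1)\), \(\K(\lambda_1)=\R^n\). Since \(D\) is scalar, the
products of fewer than \(n\) of the matrices \(A_0,\dots,A_r\), applied to
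\(\Ran B\), then span \(\R^n\). Substituting
\(A_0=L(\lambda_k)-d\lambda_kI_n\) gives
\[
|\xi|\le C\lambda_k^{n-1}\max_{|w|<n}|B^*w(\lambda_k)^*\xi|,
\qquad\xi\in\R^n,\quad k\ge1.
\]
Using \eqref{packet} for the finitely many \(\ell=wb\) with \(|w|<n\), we get
\(\|P^{1-n}\chi(\PP)f\|\le Ce^{C/\rho}\NN_\rho(f)\).

Choose \(K\ge1\) with \(d\lambda_k\ge d\lambda_{K_1}+2\|A_0\|+1\) for
\(k>K\). For these \(k\) and each root \(s\) of \(\chi\), we have
\(|(L(\lambda_k)^*-s)\xi|\ge|\xi|\) on \(\CC^n\). Thus
\(\|P^{1-n}f_{>K}\|\le Ce^{C/\rho}\NN_\rho(f)\). This implies \eqref{high},
because \(\lambda^{n-1}e^{-\rho\lambda}\le C\rho^{1-n}\).
\end{proof}

Under (H1), the implication (c)\(\Rightarrow\)(b) follows from
Lemma~\ref{lem:module}, Proposition~\ref{prop:H1} and Lemma~\ref{lem:low}.
Lemma~\ref{lem:capelli} reduces (H3) to (H1). Proposition~\ref{prop:cyclic}
does the same for (H2), because \((\mathrm R_1)\) forces
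\(\K(\lambda_1)=\R^n\). Under (H4), combine Proposition~\ref{prop:H4} with
Lemma~\ref{lem:low}. In each case only the announced value of \(K\) is used.

\subsection{Necessity of the word-rank condition}

No hypothesis is needed here. If \((\mathrm R_K)\) fails, there is
\(0\ne f\in\mathcal E\) with \(O_\ell f=0\) for all \(\ell\in\K\). By
\eqref{deriv}, all Taylor coefficients of every \(\Phi_{b,J}\) vanish. So
\(\J_T(f)=0\) for every \(T\), by \eqref{chaos}. On the other hand
\(\E z(T)=e^{-T\PP}f\ne0\). Hence \eqref{obs} fails at every time, and
(a)\(\Rightarrow\)(c). Since (b)\(\Rightarrow\)(a) is trivial, the Main
Theorem is proved.

\subsection{The interval}

We prove Theorem~B. Here \(\lambda_k=k^2\) and
\(\phi_k=\sqrt{2/\pi}\,\sin kx\). If \(f=\sum_kk^{-1}\eta_k\phi_k\), then
\[
\|f\|^2=\sum_k|\eta_k|^2,\qquad
O_\ell f=-\sqrt{2/\pi}\,\sum_k\ell(k^2)\cdot\eta_k .
\]

\emph{Necessity of \eqref{dioph}.} Let \(f\) have its modes in \(I\), and let
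\(K=\max I\). On the space of such functions, \(\PP\) is a matrix of size at
most \(n^3\) and norm at most \(MK^2\). For \(|t|\le1/K\), Newton
interpolation at its eigenvalues gives
\(e^{-t\PP}=\sum_{j<n^3}c_j(t)\PP^j\) with \(|c_j(t)|\le e^{CK}\). Use
\eqref{intrinsic} with \(\rho=1/(C_1K)\), and Lemma~\ref{lem:semi}(ii):
\[
\|f\|\le e^{CK}\NN_{1/(C_1K)}(f)
\le e^{C'K}\max_{a,\ j<n^3}|O_{L^jg_a}f|.
\]
These finitely many \(L^jg_a\) are combinations of polynomials \(wb\) with
\(|w|\le q\), for some \(q\) independent of \(I\). This gives \eqref{dioph}.

\emph{Sufficiency of \eqref{dioph}.} Fix \(k\ge1\). Let \(s_1,\dots,s_n\) be
the eigenvalues of \(L(k^2)\), and let \(x_{i1}^2,\dots,x_{in}^2\) be the
eigenvalues of \((s_i-A_0)D^{-1}\), with \(\Rea x_{ij}\ge0\). Then
\(|x_{ij}|\le Ck\), and \(k\) is one of the \(x_{ij}\). Form \(I\) by
choosing, for each \(x_{ij}\), a nearest positive integer. Thus \(k\in I\),
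\(|I|\le n^2\) and \(\max I\le Ck\). Define
\[
\Theta(s)=\prod_{l\ge1,\ l\notin I}
\det\bigl(I_n-l^{-2}(s-A_0)D^{-1}\bigr).
\]
We have \(|\Theta(s)|\le\prod_l(1+C(1+|s|)l^{-2})^n\le C_0e^{C_0|s|^{1/2}}\),
uniformly in \(k\). The \(l\)-th factor is a multiple of the characteristic
polynomial of \(L(l^2)\). So, for any \(f\in\mathcal E\), the modes of
\(\Theta(\PP)f\) lie in \(I\). By \eqref{dioph} and
Lemma~\ref{lem:semi}(i),
\begin{equation}\label{cluster}
|\Theta(L(k^2)^*)\eta_k|\le e^{Ck}e^{C/\rho}\NN_\rho(f).
\end{equation}

Let \(x=x_{ij}\), and let \(l_0\) be the integer chosen for it. The product
formula for the sine and the bound
\(|\sin\pi x|\ge2\operatorname{dist}(x,\mathbb Z)\) give
\[
\Bigl|\prod_{l\ne l_0}\Bigl(1-\frac{x^2}{l^2}\Bigr)\Bigr|
=\frac{|\sin\pi x|}{\pi|x|\,|1-x^2/l_0^2|}\ge ck^{-2},
\]
where the quotient is extended by continuity. The other factors with
\(l\in I\) have modulus at most \(Ck^2\). Since
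\(\Theta(s_i)=\prod_j\prod_{l\notin I}(1-x_{ij}^2/l^2)\), it follows that
\[
|\det\Theta(L(k^2))|=\prod_i|\Theta(s_i)|\ge ck^{-C}.
\]
The Taylor series of \(\Theta\) gives \(\|\Theta(L(k^2))\|\le e^{Ck}\). By
Cramer's rule and \eqref{cluster},
\(|\eta_k|\le e^{Ck}e^{C/\rho}\NN_\rho(f)\). Multiplying by
\(e^{-\rho k^2}\) and summing over \(k\) proves \eqref{intrinsic}.

\emph{Algebraic entries.} Only (c)\(\Rightarrow\)(b) needs proof. If (c)
holds and \(|I|\le n^2\), the linear map
\[
(\eta_k)_{k\in I}\longmapsto
\Bigl(\sum_{k\in I}B^*w(k^2)^*\eta_k\Bigr)_{|w|\le n^3}
\]
is injective. Its Gram determinant is the value at \((k^2)_{k\in I}\) of a
polynomial that depends only on \(|I|\) and has coefficients in a fixed
number field. Clearing denominators and taking the field norm shows that a
nonzero value is at least \(c(\max I)^{-C}\). The norm of the map is at most
\(C(\max I)^C\). Its least singular value is therefore at least
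\(c(\max I)^{-C'}\), and \eqref{dioph} follows.\qed

\section{Examples and comparison with interior and deterministic criteria}

\begin{proposition}[Scalar diffusion]\label{prop:scalar}
Let \(D=dI_n\). Let \(\mathcal R_0\) be the smallest subspace of \(\R^n\)
that contains \(\Ran B\) and is invariant under all the matrices
\[
A_j,\quad[A_0,A_j],\quad[A_0,[A_0,A_j]],\ \dots\qquad(1\le j\le r).
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item In \eqref{det} one can take \(\widetilde B\) constant, with range
\(\mathcal R_0\).
\item If \(\mathcal R_0=\R^n\), then \eqref{sys} is fast null controllable
for all \(\D\) and \(\Gamma\).
\item Under \textup{(H2)}, for all \(\D\), \(\Gamma\) and \(T\), system
\eqref{sys} is null controllable if and only if the products of
\(A_0,\dots,A_r\), applied to \(\Ran B\), span \(\R^n\).
\end{enumerate}
\end{proposition}

\begin{proof}
For a constant matrix \(X\) we have \([L,X]=[A_0,X]\). So the listed matrices
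are combinations of words, and \(\sum_iL^i\mathcal R_0\subset\K\). The
relation \(XL=LX-[A_0,X]\) and induction on \(i\) show that this sum is
invariant under the listed matrices. Hence it equals \(\K\), and
\(\Psi^{-1}\K=\mathcal R_0[s]\). This proves (i). In case (ii),
\(\K=\R^n[\lambda]\), and the Main Theorem applies with \(p=1\) and \(K=0\).

The condition in (iii) means \(\K(\lambda_1)=\R^n\), so it is necessary. If
it holds, Proposition~\ref{prop:cyclic} gives
\(\dim\mathcal R_0=m_*=n\), and (ii) applies.
\end{proof}

Thus, for a nonderogatory noise matrix, the interior criterion
of~\cite{Fadili} is also the boundary criterion. The drift enters
\(\mathcal R_0\) only through brackets, as in the strong accessibility
condition of Sussmann and Jurdjevic~\cite{SJ}.

\begin{proposition}[One mode at a time]\label{prop:modal}
Suppose that \(\lambda\K\subset\K\). Then, for all \(\Gamma\) and \(T\),
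system \eqref{sys} is null controllable if and only if
\(\K(\lambda_k)=\R^n\) for every \(k\). In that case it is fast null
controllable.
\end{proposition}

\begin{proof}
Necessity follows from \((\mathrm R_k)\). Conversely, \(\K\) is a free
\(\R[\lambda]\)-module of rank \(n\). The determinant \(p\) of a basis
vanishes at no \(\lambda_k\), and \(p\,\R^n[\lambda]\subset\K\). Apply the
Main Theorem with \(K=0\).
\end{proof}

\begin{example}[Noise in the controlled equation]\label{ex:rankone}
Let \(m=r=1\), \(B=b\) and \(A_1=\sigma bb^*\) with \(\sigma\ne0\). Let \(D\)
and \(A_0\) be arbitrary. Since \(b^*Db>0\), the polynomials
\[
(A_1L)^kb=\sigma^k(b^*A_0b+\lambda\,b^*Db)^k\,b
\]
span \(\R[\lambda]b\). Hence \(\lambda\K\subset\K\). As \(\Ran A_1=\R b\),
Proposition~\ref{prop:modal} shows that boundary null controllability is
equivalent to
\[
\rank\bigl[b,L(\lambda_k)b,\dots,L(\lambda_k)^{n-1}b\bigr]=n
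\qquad\text{for all }k.
\]
This is the condition for interior control of the deterministic
system~\cite{ABDG,LissyZuazua}.

For instance, take \(D=\operatorname{diag}(1,d)\), \(A_0=e_2e_1^*\) and
\(b=e_1\). For \(\sigma\ne0\), the system is fast null controllable for all
\(d>0\), \(\D\) and \(\Gamma\). For \(\sigma=0\), \(\D=(0,\pi)\) and
\(\Gamma=\{0\}\), condition (c) holds whenever \(\sqrt d\notin\mathbb Q\).
Yet for some such \(d\) the system is null controllable at no
time~\cite{LucaTeresa,ABGT14}. So the hypotheses of the Main Theorem cannot
simply be dropped.
\end{example}

\begin{example}[An independent noise in each equation]
Let \(r=n\) and \(A_j=\sigma_je_je_j^*\) with all \(\sigma_j\ne0\). The word
\(A_jLA_j\) equals \(\sigma_j^2L_{jj}(\lambda)e_je_j^*\), and \(D_{jj}>0\).
So \(\lambda I_n\) is a combination of words, and
Proposition~\ref{prop:modal} applies. Draw an arrow \(j\to i\) when
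\(L_{ij}(\lambda_k)\ne0\). The system is null controllable if and only if,
for every \(k\), each index can be reached from the index of a nonzero row
of \(B\).
\end{example}

\begin{example}[A resonance that survives the noise]
Let \(a=e_2e_1^*\) and \(c=e_1e_1^*\) in \(\R^{2\times2}\). On \(\R^4\), take
\[
D=I_4,\qquad
A_0=\begin{pmatrix}a&0\\0&a+3I_2\end{pmatrix},\qquad
A_1=\begin{pmatrix}c&0\\0&c\end{pmatrix},\qquad
B=\begin{pmatrix}e_1\\e_1\end{pmatrix}.
\]
The word space of the first block is \(\R^2[\lambda]\), so
\(\K=\{(\ell(\lambda),\ell(\lambda+3)):\ell\in\R^2[\lambda]\}\). Hence
\(\K(\lambda)=\R^4\) for every \(\lambda\), and the system is null
controllable from the interior by~\cite{Fadili}. On \((0,\pi)\) with
\(\Gamma=\{0\}\), the second block at \(\lambda_1=1\) equals the first block
at \(\lambda_2=4\). So \((\mathrm R_2)\) fails, and the system is not null
controllable from the boundary. Here \(m_*=2\). Hypothesis (H2) therefore
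cannot be removed from Proposition~\ref{prop:scalar}(iii), even if the drift
and the noise do not commute.
\end{example}

\section*{Conclusion and perspectives}

For constant coefficients, fast null controllability from the boundary
depends on the matrices only through the word space. The noise raises the
number of effective boundary controls from \(\rank B\) to \(m_*\). When
\(m_*=n\), a rank condition on finitely many modes decides null
controllability on every smooth bounded domain. A nonderogatory noise matrix
forces \(m_*=n\) as soon as one mode is controllable.

When \(m_*<n\), Theorem~A leaves a deterministic system with fewer controls
than equations. We have settled its fast null controllability on an interval
and under (H4). We have not settled it in the remaining cases with
\(N\ge2\), which include the noiseless problem on a general domain. It would
also be interesting to compute the minimal time on an interval when
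\eqref{dioph} fails, and to find a substitute for the word space when the
matrices depend on \(x\).

\end{document}
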